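# Dynamic Logit Distribution Regression with Unit-Specific Intercept Functions in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether fixed effects can be differenced out of a dynamic distribution regression. We study the logit model with one lag, no other covariates, an unrestricted intercept function for each unit, and a common slope function. If the outcome is continuous and the slope is constant across thresholds, an explicit transform of three consecutive outcomes, when integrable, has a conditional mean that does not depend on the lag. This gives a four-wave estimator that is root-$N$ consistent under positive persistence, stationary initial conditions and moment bounds. For continuous outcomes on a bounded interval and analytic, nonvanishing slope functions, we show that three waves yield no moment condition and that four yield one exactly when the reciprocal of the slope is affine. If neither the slope nor its reciprocal is affine, no number of waves yields one, and uniform root-$N$ estimation is impossible with unrestricted initial conditions. In contrast, if a bounded outcome has a mass point at its lower end, five waves allow root-$N$ estimation of any bounded slope function.

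## 1. Introduction

Distribution regression (DR) describes a conditional distribution through one binary response model per threshold. Fernández-Val, Gao, Liao and Vella (2022), henceforth FGLV, apply it to dynamic panels and give each unit its own coefficient functions. They estimate these functions unit by unit, and their theory requires $N=o(T^2)$. Their income panel has 1,629 workers observed for about twenty years on average, and many panels are much shorter.

In a linear autoregression, a long panel is unnecessary once the slope is common, because differencing removes the intercept. We ask whether the same is true of dynamic DR. There are two obstacles. The intercept is now an entire function. Moreover, at any one threshold the lagged outcome is a predetermined regressor, so conditional logit does not apply.

Both obstacles can be overcome by using the current outcome as the threshold for the next one. Suppose that the outcome is continuous, the link is logistic and the slope $\rho$ is the same at all thresholds. Let $s_{it}$ be the sign of $y_{i,t+1}-y_{it}$. Provided the expectation exists,

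$$
\mathbb E\left[\,y_{i,t-1}+s_{it}\,\frac{1-e^{-s_{it}\rho\,(y_{it}-y_{i,t-1})}}{\rho}\ \Big|\ y_{i,t-1},\dots,y_{i0},\alpha_i\right]=\mu_i , \tag{1.1}
$$

where $\mu_i$ depends on the intercept function $\alpha_i$ but not on past outcomes. The unknown function collapses to one additive constant, which a first difference removes.

### 1.1 Main findings

All results concern the logit link with one lag and no other covariates.

First, (1.1) gives an estimator based on four waves. Under positive persistence, stationary initial conditions and moment bounds, its population moment has a unique root and the estimator is asymptotically normal. No separate rank condition is needed. If slopes differ across units, the estimator approaches the range of the individual slopes.

Second, we determine when differencing extends to a slope $\rho(y)$ that varies with the threshold. Take a continuous outcome on a bounded interval and an analytic, nonvanishing slope. A four-wave moment condition exists if and only if $1/\rho$ is affine. If neither $\rho$ nor $1/\rho$ is affine, none exists for any $T$. We leave one case open, a nonconstant affine slope with five or more waves.

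Third, this obstruction disappears when a bounded outcome has a mass point at its lower end. Five waves then suffice for every bounded slope function, with unrestricted initial conditions. This covers bounded earnings with zeros, and ordered outcomes with any number of common categories.

### 1.2 Relationship with existing literature

The differencing step is that of Anderson and Hsiao (1981) and Arellano and Bond (1991). The search for moment conditions free of fixed effects follows Bonhomme (2012).

The closest results concern discrete outcomes. Kitazawa (2022), Honoré and Weidner (2025) and Dano (2023) obtain moment conditions for the dynamic binary logit. The algebraic identities (A.1), (B.4) and (C.1) below are logit partial-fraction identities of the kind used in that work. Honoré, Muris and Weidner (2025) treat the dynamic ordered logit, and some of their moments pass through an extreme category, as ours do in Section 3.2. They allow covariates, which we do not. However, their fixed effect is scalar, their thresholds are common, and the lag has the same effect at all thresholds. In our mass point result, every threshold is unit-specific and has its own slope.

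Dano, Honoré and Weidner (2026) cover the multinomial logit and other models whose static version has a symmetric sufficient statistic. The cumulative logit is not of that type. Bonhomme, Dano and Graham (2026) obtain moment conditions for continuous durations with lagged dependence, given a parametric baseline hazard and a scalar effect. Bonhomme, Dano and Graham (2023) show that binary logit can lose point identification under unrestricted feedback. We exploit the fact that in dynamic DR the feedback is generated by the same model at other thresholds.

Static transformation and DR models with fixed effects are studied by Abrevaya (2000), Botosaru, Muris and Pendakur (2023) and, in long panels, Chernozhukov, Fernández-Val and Weidner (2024). Our passage from the absence of moment conditions to zero information is the standard one; see Hahn (2001) and Chamberlain (2010). To our knowledge, identity (1.1), its monotonicity property, the classification of slope functions and the five-wave estimator are new.

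### 1.3 Notation

Let $\Lambda(u)=1/(1+e^{-u})$ and $\lambda=\Lambda'=\Lambda(1-\Lambda)$. Write $\Delta_{it}=y_{it}-y_{i,t-1}$ and $s_{it}=\operatorname{sign}(\Delta_{i,t+1})$. A panel with $T$ transitions has $T+1$ waves. Limits are taken as $N\to\infty$ with $T$ fixed. Constant functions count as affine.

### 1.4 Outline

Section 2 sets out the model and Section 3 defines the estimators. Section 4 states the assumptions and results. Section 5 concludes, and the Appendix contains the proofs.

## 2. The model and objects of interest

### 2.1 The model

We observe $(y_{i0},\dots,y_{iT})$ for $N$ independent and identically distributed units. Let $\mathcal F_{it}$ be generated by the coefficients of unit $i$ and $y_{i0},\dots,y_{i,t-1}$. The model is

$$
\Pr(y_{it}\le y\mid\mathcal F_{it})=F_i(y\mid y_{i,t-1}),\qquad F_i(y\mid x)=\Lambda\big(\alpha_i(y)-\rho_i(y)\,x\big). \tag{2.1}
$$

This is the one-lag model of FGLV with the link used in their application, and with the sign of the intercept reversed. Unless stated otherwise, $y_{i0}$ may depend on the coefficients in any way.

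### 2.2 The persistence function

Our object of interest is the slope, or persistence, function when it is common: $\rho_i(\cdot)=\rho(\cdot)$.

Slopes that are constant in $y$ have a special status. Monotonicity of $F_i$ requires

$$\alpha_i(y')-\alpha_i(y)\ge[\rho_i(y')-\rho_i(y)]\,x\quad\text{for } y'>y .$$

If the lag $x$ ranges over the whole real line, this forces $\rho_i(y')=\rho_i(y)$. A continuous outcome then satisfies $\alpha_i(y_{it})=\rho_i\,y_{i,t-1}+e_{it}$, with logistic errors and an unknown transformation for each unit.

### 2.3 Moment functions

Fix $\rho(\cdot)$, an initial value $y_0$ and a class $\mathcal A$ of intercept functions. A *moment function* is an integrable $m(y_1,\dots,y_T)$ such that

$$\mathbb E[m\mid y_0,\alpha]=0\quad\text{for every }\alpha\in\mathcal A .$$

It is *nontrivial* if it is not zero almost everywhere.

## 3. Estimation

### 3.1 Continuous outcomes

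For a candidate constant slope $r$, define

$$
\widetilde y_{it}(r)=y_{i,t-1}+s_{it}\,\frac{1-e^{-s_{it}r\Delta_{it}}}{r},\qquad \widetilde y_{it}(0)=y_{it}.
$$

Using $y_{i0}$ as an instrument, let

$$
g_i(r)=y_{i0}\,[\widetilde y_{i1}(r)-\widetilde y_{i2}(r)],\qquad \widehat\rho\in\arg\min_{r\in[0,\bar r]}\Big|\sum_i g_i(r)\Big| .
$$

Here $\bar r$ is a known upper bound on the slope. The estimator solves one scalar equation and uses no bandwidth or grid of thresholds.

For the slope function $\rho(y)=1/(a_0+a_1y)$, let $\chi$ be a primitive of $\rho^2$. The corresponding transform is

$$
y^\dagger_{it}=\chi(y_{i,t-1})+\rho(y_{i,t-1})\,s_{it}\big(1-e^{-s_{it}\rho(y_{it})\Delta_{it}}\big).
$$

### 3.2 Outcomes with a mass point

Suppose that zero is the lowest outcome and has positive probability. A visit to zero erases the lag, but the chance of a visit depends on the preceding outcome. Suitable signed weights undo this selection exactly. Conditional logit (Chamberlain, 1980) can then compare the transitions before and after the visit.

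Let $Z_{it}=1\{y_{it}=0\}$. The first stage estimates $\rho(0)$ by a value $\widehat r_0$ that minimizes $|\sum_i g_i^0(r_0)|$ over $[-\bar r,\bar r]$, where

$$
g_i^0(r_0)=Z_{i1}\big\{Z_{i3}\,[e^{r_0y_{i2}}+(1-e^{r_0y_{i2}})Z_{i4}]-Z_{i2}\big\}.
$$

For the second stage, fix a threshold $y$ and let

$$
k_{it}(y,r)=e^{ry_{i0}}1\{y_{i1}\le y<y_{it}\}-1\{y_{it}\le y<y_{i1}\},
$$

$$
g_i(y,r_0,r)=Z_{i2}\big[e^{r_0y_{i1}}k_{i3}(y,r)+(1-e^{r_0y_{i1}})Z_{i3}\,k_{i4}(y,r)\big].
$$

The estimator $\widehat\rho(y)$ minimizes $|\sum_i g_i(y,\widehat r_0,r)|$ over $r\in[-\bar r,\bar r]$.

## 4. Asymptotic Theory

### 4.1 Assumptions

**Assumption 4.1 (Continuous outcome).** The outcomes of unit $i$ lie in an open interval $\mathcal Y_i$ on which the coefficients are finite. For each $x\in\mathcal Y_i$, $F_i(\cdot\mid x)$ is a continuous distribution function on $\mathcal Y_i$.

**Assumption 4.2 (Persistence, initial condition and moments).**

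(i) $\rho_i(y)=\rho_i$ for all $y$, with $\rho_i\in[\rho_L,\rho_U]\subset(0,\bar r)$.

(ii) Given $(\alpha_i,\rho_i)$, the outcomes $y_{i0}$ and $y_{i1}$ have the same distribution.

(iii) $y_{i0}$ has moments of all orders, and $\mathbb E\,e^{c|\Delta_{i1}|}<\infty$ for some $c>2\bar r$.

**Assumption 4.3 (Smooth design).** Outcomes lie in $(0,1)$. The common slope $\rho$ is real analytic and has no zero on $[0,1]$. The intercepts belong to

$$
\mathcal A=\{\alpha^0+\xi:\ \xi\in C_c^\infty(0,1),\ \sup|\xi'|\le1\},\qquad \alpha^0(y)=\Lambda^{-1}(y)+(2+\max|\rho'|)\,y .
$$

**Assumption 4.4 (Mass point).** Outcomes lie in a bounded interval $[0,\bar y]$, and $\Pr(y_{i0}>0)>0$. Model (2.1) holds for $y\in[0,\bar y)$, with finite $\alpha_i(y)$ and a common slope satisfying $\sup_y|\rho(y)|<\bar r$.

Assumption 4.1 does not require a density. Assumption 4.2(ii) is used for identification, not for validity of the moment condition. Assumption 4.3 keeps all transition densities uniformly bounded above and away from zero. We use it to rule out moment functions, so enlarging $\mathcal A$ preserves those conclusions. In Assumption 4.4, finiteness of $\alpha_i(0)$ creates the mass point.

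### 4.2 Theoretical Results

**Theorem 4.1 (Differencing).** *Suppose Assumption 4.1 holds.*

*(i) If $\rho_i(y)=\rho_i$ and $\widetilde y_{it}(\rho_i)$ is integrable, then $\mathbb E[\widetilde y_{it}(\rho_i)\mid\mathcal F_{it}]=\mu_i$, where $\mu_i$ depends only on $(\alpha_i,\rho_i)$.*

*(ii) If $\mathcal Y_i=(\underline y,\overline y)$ is bounded and $\rho(y)=1/(a_0+a_1y)$ is bounded on it, then*

$$\mathbb E[y^\dagger_{it}\mid\mathcal F_{it}]=\chi(\overline y)-\int_{\mathcal Y_i}F_i(y\mid y)\,d\chi(y).$$

*In both cases, the difference between the transforms at $t$ and $t+1$ has mean zero given $\mathcal F_{it}$.*

**Theorem 4.2 (Four-Wave Estimator).** *Suppose Assumptions 4.1 and 4.2 hold and $T\ge3$.*

*(i) For each $r\in[0,\bar r]$, $\mathbb E[g_i(r)\mid\alpha_i,\rho_i]$ has the sign of $\rho_i-r$ almost surely. The distance from $\widehat\rho$ to $[\rho_L,\rho_U]$ converges to zero in probability.*

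*(ii) If $\rho_i=\rho$ for all $i$, then $\mathbb E g_i'(\rho)<0$ and*

$$\sqrt N(\widehat\rho-\rho)\to^d\mathcal N\big(0,\ \mathbb E g_i(\rho)^2/[\mathbb E g_i'(\rho)]^2\big).$$

**Remark 4.1.** Consider $y_{it}=(1-\beta)\mu_i+\beta y_{i,t-1}+\sigma e_{it}$ with logistic errors and $0<\beta<1$. Here $\rho=\beta/\sigma$, and the constant in Theorem 4.1(i) is the stationary mean $\mu_i$. The transform has finite variance only if $\beta<1/2$, so Assumption 4.2(iii) is a real restriction for exponentially tailed outcomes. It holds automatically for bounded or sub-Gaussian outcomes.

The next two theorems describe the limits of differencing.

**Theorem 4.3 (Existence of Moment Functions).** *Suppose Assumption 4.3 holds, and fix any $y_0\in(0,1)$.*

*(i) There is no nontrivial moment function for $T\le2$.*

*(ii) For $T=3$, a nontrivial moment function exists if and only if $1/\rho$ is affine.*

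*(iii) If neither $\rho$ nor $1/\rho$ is affine, there is no nontrivial moment function for any $T$.*

Let $\alpha^1,\alpha^2,\dots$ be dense in $\mathcal A$ for the distance $\sup|\alpha'-\tilde\alpha'|$. Call a distribution of $(y_{i0},\alpha_i)$ *rich* if $\Pr(\alpha_i=\alpha^k\mid y_{i0})>0$ almost surely for every $k$. Rich distributions are dense in total variation.

**Theorem 4.4 (Zero Information).** *Consider any case in which Theorem 4.3 rules out nontrivial moment functions. Let $P_0$ have slope $\rho$ and a rich distribution of $(y_{i0},\alpha_i)$, and let $h\in C^1[0,1]$. There are $\epsilon_N\to0$ with $\sqrt N\epsilon_N\to\infty$, and data generating processes $P_N$ with slope $\rho+\epsilon_Nh$, such that:*

*(i) the distribution of $(y_{i0},\alpha_i)$ under $P_N$ converges in total variation to that under $P_0$;*

*(ii) the total variation distance between the laws of the $N$-unit sample under $P_N$ and $P_0$ tends to zero.*

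Thus no estimator is root-$N$ consistent uniformly near $P_0$, even if the slope function is known up to one scalar. The theorem does not exclude identification or slower rates. A mass point of any size removes the problem.

**Theorem 4.5 (Persistence Function with a Mass Point).** *Suppose Assumption 4.4 holds and $T\ge4$. Then $\rho(y)$ is identified for every $y\in[0,\bar y)$. For each $y^*\in[0,\bar y)$, the process $\sqrt N(\widehat\rho(\cdot)-\rho(\cdot))$ converges weakly in $\ell^\infty[0,y^*]$ to a centered Gaussian process, with influence function (C.3).*

## 5. Conclusion

An unrestricted intercept function need not prevent estimation of dynamic logit DR in a short panel. With continuous outcomes and a constant slope, it can be differenced out in four waves. In the smooth design, most slopes that vary with the threshold admit no such differencing, whatever the panel length. A mass point at the bottom of a bounded support restores it for every bounded slope function.

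We have not settled Theorem 4.3 for nonconstant affine slopes with $T\ge4$. For nonconstant $\rho(y)=1/(a_0+a_1y)$, we prove that the moment condition is valid but not that it identifies $(a_0,a_1)$. Covariates, other links, efficiency and finite-sample performance remain to be studied.

## Appendix A. Proofs of Theorems 4.1 and 4.2

We condition on the coefficients of one unit and drop $i$. Write $x=y_{t-1}$, $y=y_t$, $\Delta=y-x$, and

$$\eta(y,x)=\alpha(y)-\rho(y)x,\qquad p=F(y\mid x),\qquad q=F(y\mid y).$$

Given $(x,y)$, the sign $s_t$ equals $-1$ with probability $q$ and $+1$ otherwise.

### A.1 Proof of Theorem 4.1

Let $w=e^{\rho(y)\Delta}$ and $\psi=s_t(1-w^{-s_t})$. Since $w=p(1-q)/[q(1-p)]$,

$$
p(1-p)\,\mathbb E[\psi\mid x,y]=p(1-p)\big[(1-q)(1-w^{-1})+q(w-1)\big]=p-q . \tag{A.1}
$$

Continuity gives $dF(y\mid x)=p(1-p)\,d_y\eta(y,x)$. Therefore

$$
\mathbb E[\psi\mid x]=\int\big[F(y\mid x)-F(y\mid y)\big]\,d_y\eta(y,x). \tag{A.2}
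$$

(i) The case $\rho=0$ is immediate. Otherwise $d_y\eta=d\alpha$, and $\alpha$ increases continuously from $-\infty$ to $\infty$. Take two lags $x,x'$ at which $\psi$ is integrable. The term $F(y\mid y)$ cancels, and

$$
\mathbb E[\psi\mid x]-\mathbb E[\psi\mid x']=\int_{\mathbb R}[\Lambda(u-\rho x)-\Lambda(u-\rho x')]\,du=\rho(x'-x).
$$

Hence the conditional mean of $\widetilde y_t(\rho)=x+\psi/\rho$ does not depend on $x$.

(ii) Let $\ell(y)=\rho(y)(y-x)=\eta(y,x)-\eta(y,y)$. The integrand in (A.2) equals

$$
d_y\log\frac{1+e^{\eta(y,x)}}{1+e^{\eta(y,y)}}-F(y\mid y)\,d\ell(y).
$$

Because $\ell$ is bounded, the logarithm tends to $0$ at $\underline y$ and to $\ell(\overline y)$ at $\overline y$. Thus

$$\mathbb E[\psi\mid x]=\ell(\overline y)-\int F(y\mid y)\,d\ell(y).$$

When $1/\rho$ is affine, $\rho(x)\ell(y)=\chi(y)-\chi(x)$. Multiplying by $\rho(x)$ and adding $\chi(x)$ gives the formula.

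The last claim follows by iterated expectations. ∎

### A.2 A monotonicity lemma

**Lemma A.1.** *Let the slope be a constant $\rho\ge0$. Suppose $\mathbb E[e^{c|\Delta|}\mid x]<\infty$ for some $x$ and some $c>\bar r$. For $r\in[0,\bar r]$, the function $U_r(x)=\mathbb E[\widetilde y_t(r)\mid x]$ satisfies*

$$U_r'(x)=(\rho-r)\,\omega_r(x),$$

*where $\omega_r(x)$ is strictly positive and continuous in $(r,x)$.*

*Proof.* Put $\bar p=1-p$ and

$$
\phi=\int_0^\Delta e^{rv}dv,\qquad \tau=\int_0^\Delta e^{(\rho-r)v}dv,\qquad W=p+\bar p\,e^{\rho\Delta},
$$

so that $q=p/W$. The function $u(x,y)=\mathbb E[\widetilde y_t(r)\mid x,y]$ satisfies

$$
u-x=\phi\,[q+(1-q)e^{-r\Delta}],\qquad \partial_xu=-r\phi\,[q-(1-q)e^{-r\Delta}].
$$

The score of $dF(y\mid x)$ with respect to $x$ is $\rho(2p-1)$, which has mean zero. Also $dF(y\mid x')\le e^{\rho|x-x'|}dF(y\mid x)$, so we may differentiate under the integral. Using $e^{(\rho-r)\Delta}=1+(\rho-r)\tau$,

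$$
\begin{aligned}
\partial_xu+\rho(2p-1)(u-x)&=(\rho-r)K(p,\Delta),\\
K(p,\Delta)&=\frac{\phi}{W}\big[(2p-1)(1+\rho\bar p\tau)+r\bar p\tau\big].
\end{aligned} \tag{A.3}
$$

So the formula holds with $\omega_r(x)=\mathbb E[K(p,\Delta)\mid x]$.

Replacing $(p,\Delta)$ by $(\bar p,-\Delta)$ replaces $q$ by $1-q$, changes the sign of $u-x$, and leaves $\partial_xu$ unchanged. Hence $K(p,\Delta)=K(\bar p,-\Delta)$, by continuity when $r=\rho$.

For $\Delta\ge0$ we have $K\ge(2p-1)J(p,\Delta)$, where

$$
J(p,\Delta)=\phi\,\frac{1+\bar p\,\rho\tau}{1+\bar p\,(e^{\rho\Delta}-1)} .
$$

Since $\rho\tau\le e^{\rho\Delta}-1$, $J$ is nondecreasing in $p$. Let $J_0(\Delta)=J(1/2,\Delta)=\phi\,(2+\rho\tau)/(1+e^{\rho\Delta})$. Together with the symmetry, this gives, for all $\Delta$,

$$
K(p,\Delta)\ge(2p-1)\operatorname{sign}(\Delta)\,J_0(|\Delta|). \tag{A.4}
$$

The function $J_0$ is strictly increasing. Indeed, for $\Delta>0$,

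$$
(\log J_0)'=\frac1\phi+\frac{2r-\rho}{2+\rho\tau}+\frac{\rho}{1+e^{\rho\Delta}} .
$$

This is positive if $2r\ge\rho$. If $2r<\rho$, then $\phi\le\tau$ and $(\rho-2r)/(2+\rho\tau)<1/\tau\le1/\phi$, so it is again positive.

Given $x$, the variable $p$ is uniform and $\Delta$ is a strictly increasing function of $p$. The mean of the right side of (A.4) is therefore the covariance of two strictly increasing functions of $p$, which is positive.

Finally, $|K|\le(1+\bar r|\Delta|)|\Delta|e^{\bar r|\Delta|}$, so continuity follows by dominated convergence. ∎

### A.3 Proof of Theorem 4.2

By Assumption 4.2(ii), each unit's chain is stationary. Assumption 4.2(iii) and Hölder's inequality then show that $g(r)$ and its first two derivatives have a square-integrable envelope on $[0,\bar r]$. Lemma A.1 applies to almost every unit.

Let $\mathbb E_i$ denote expectation given $(\alpha_i,\rho_i)$. By Lemma A.1 and Fubini's theorem, for $r\ne\rho_i$,

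$$
\mathbb E_i\,g(r)=\mathbb E_i\big[y_0\{U_r(y_0)-U_r(y_1)\}\big]=(\rho_i-r)\int\omega_r(x)\,v(x)\,dx, \tag{A.5}
$$

where $v(x)=\mathbb E_i[y_0(1\{y_0>x\}-1\{y_1>x\})]$. At $r=\rho_i$ the left side is zero.

The two indicators have equal means, so the factor $y_0$ in $v(x)$ may be replaced by $y_0-x$. The integrand then becomes nonnegative. Hence $v\ge0$ and $\int v=\mathbb E_i\Delta_1^2/2>0$. This proves the sign claim.

The continuous function $\mathbb Eg(r)$ is therefore positive below $\rho_L$ and negative above $\rho_U$. It has a root, and all its roots lie in $[\rho_L,\rho_U]$. The uniform law of large numbers completes (i).

For (ii), divide (A.5) by $\rho-r$, take expectations and let $r\to\rho$. Fatou's lemma gives

$$-\mathbb Eg'(\rho)\ge\mathbb E\int\omega_\rho\,v>0 .$$

With probability approaching one the sample moment changes sign, so $\widehat\rho$ is an exact root. It is consistent by (i). A mean value expansion and the central limit theorem finish the proof. ∎

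## Appendix B. Proofs of Theorems 4.3 and 4.4

### B.1 Outline of the proof and preliminaries

We perturb $\alpha$ on disjoint intervals. Perturbing $T$ intervals shows that a moment function depends on $y_T$ only through its rank among the earlier outcomes. Perturbing $T-1$ intervals shows that, in the stated cases, it cannot depend on this rank either. Induction then finishes the argument. Derivatives of nonsmooth functions are taken in the sense of generalized functions.

**Lemma B.1.** *Let $\varphi_1(y,c),\dots,\varphi_K(y,c)$ be smooth in $y$ on an open set and, for each $y$, linearly independent as functions of $c$. If generalized functions $D_k(y)$ satisfy $\sum_kD_k\varphi_k(\cdot,c)=0$ for every $c$, then every $D_k=0$.*

*Proof.* Given $y$, choose $c^1,\dots,c^K$ so that the matrix $[\varphi_k(y,c^j)]$ is invertible. It has a smooth inverse near $y$. Apply this inverse to the $K$ equations. ∎

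A *box* is a product $I_1\times\dots\times I_n$ of open intervals whose closures are disjoint and lie in $(0,1)\setminus\{y_0\}$. Boxes cover all points of $(0,1)^n$ at which $y_0,\dots,y_n$ are distinct.

For a *source map* $\mathsf s:\{1,\dots,n\}\to\{0,\dots,n\}$ and integers $\nu_l\ge0$, consider

$$
\prod_{l=1}^n\Lambda^{(\nu_l)}\big(c_l-\rho(y_l)\,y_{\mathsf s(l)}\big),\qquad c\in\mathbb R^n. \tag{B.1}
$$

On a box, any finite set of these functions satisfies the conditions of Lemma B.1. Indeed, for each $l$ the numbers $\rho(y_l)y_0,\dots,\rho(y_l)y_n$ are distinct. Moreover, on the line $\operatorname{Im}c=\pi$, the function $\Lambda^{(\nu)}(c-u)$ has a single pole, of order $\nu+1$, at $u+\mathrm i\pi$.

We also need a formula for chains. Let $\lambda_l=\lambda(c_l-\rho(y_l)y_{l-1})$, and let $\lambda_l'$ be $\lambda'$ at the same argument. Let $\partial_l=\partial/\partial y_l$ and $\xi_l\in C_c^\infty(I_l)$. Integrating by parts in the order $y_n,\dots,y_1$,

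$$
\int D\prod_l\partial_l(\xi_l\lambda_l)=(-1)^n\int\Big(\prod_l\xi_l\Big)\,\lambda_1\partial_1\big[\lambda_2\partial_2[\cdots\lambda_n\partial_nD]\big]. \tag{B.2}
$$

When the nested derivative is expanded, the coefficient of $\lambda_1\lambda_2'\cdots\lambda_n'$ is

$$
\partial_nD\,\prod_{l\ge2}(-\rho(y_l)). \tag{B.3}
$$

Products $\prod_l\xi_l$ span a dense set of test functions on the box, so identities tested against them hold as identities of generalized functions.

### B.2 Proof of Theorem 4.3

If $1/\rho$ is affine, $y_1^\dagger-y_2^\dagger$ is a bounded moment function by Theorem 4.1(ii). It is nontrivial because it jumps when $y_3$ crosses $y_2$.

For the remaining claims, let $m$ be a moment function, and write $f=\partial_yF$ and

$$E_\alpha m=\int m\prod_tf(y_t\mid y_{t-1}).$$

This integral is defined for every $\alpha\in\alpha^0+C_c^\infty(0,1)$, although $f$ may then be negative. The map $\epsilon\mapsto E_{\alpha^0+\epsilon\xi}\,m$ is real analytic on $\mathbb R$ and vanishes near zero. Hence $E_\alpha m=0$ for all such $\alpha$.

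Given a box, we may therefore take $\alpha(y_0)=c_0$ and $\alpha=c_l+\epsilon_l\xi_l$ on $I_l$, with arbitrary constants $c_l$. We apply $\partial^n/\partial\epsilon_1\cdots\partial\epsilon_n$ at zero to $E_\alpha m=0$, and call this *varying the box*.

**Step 1. The last outcome enters only through its rank.** Vary a box with $n=T$. The factor $f(y_t\mid y_{t-1})$ involves $\epsilon_l$ only if $y_t\in I_l$. So only paths that visit every interval exactly once contribute.

Label the visit to $I_l$ as $y_l$, and describe the order of visits by its predecessor map $\mathsf p$. Interval $l$ contributes the factor

$$\partial_l\big[\xi_l(y_l)\,\lambda(c_l-\rho(y_l)y_{\mathsf p(l)})\big].$$

After integration by parts, each order generates only functions (B.1) with $\mathsf s=\mathsf p$. By Lemma B.1, the contribution of each order vanishes separately. For the order $1,\dots,T$, formulas (B.2) and (B.3) give $\partial_Tm=0$.

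Thus $m$ does not depend on $y_T$ within any region where the ordering of $y_0,\dots,y_T$ is fixed. From now on put $n=T-1$. Then

$$
m=m_*+\sum_{j=0}^nm_j\,1\{y_T\le y_j\},
$$

where $m_*$ and $m_j$ are functions of $(y_1,\dots,y_n)$ that are integrable on boxes. Integrating out $y_T$,

$$
E_\alpha m=\int\Big[m_*+\sum_{j=0}^nm_jF(y_j\mid y_n)\Big]\prod_{t\le n}f(y_t\mid y_{t-1}).
$$

If $T=1$, varying $c_0$ already gives $m=0$.

**Step 2. Equations for $m_j$, $j\ge1$.** Vary a box with $n$ intervals, holding $c_0$ fixed. Again each interval is visited exactly once. Consider an order that ends at $y_e$, and the term in which the threshold is $y_l$. Interval $l$ enters through $f(y_l\mid y_{\mathsf p(l)})F(y_l\mid y_e)$. Identity (A.1) can be rearranged as

$$
\lambda(u)\Lambda(u')=\kappa\,[\Lambda(u)-\Lambda(u')]-\frac{\lambda(u)}{w-1},\qquad w=e^{u-u'},\quad\kappa=\frac{w}{(w-1)^2}. \tag{B.4}
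$$

In our case $w=\exp\{\rho(y_l)(y_e-y_{\mathsf p(l)})\}$, which differs from one and does not involve $\alpha$. The factor for interval $l$ is therefore

$$
-\kappa\,F(y_l\mid y_e)\,\big[\alpha'(y_l)-\rho'(y_l)y_{\mathsf p(l)}\big] \tag{B.5}
$$

plus terms with source $y_{\mathsf p(l)}$. Term (B.5) has the source map obtained from $\mathsf p$ by setting $\mathsf s(l)=e$, which contains a cycle. All other terms, including those with $m_*$ and $m_0$, have source maps without cycles.

Fix $j\in\{1,\dots,n\}$, and take the map with $\mathsf s(j)=n$ and $\mathsf s(l)=l-1$ otherwise. It consists of a chain from $y_0$ to $x:=y_{j-1}$, and a cycle of length $L=n-j+1$. Rename the cycle variables $(b_1,\dots,b_L)=(y_j,\dots,y_n)$, with indices modulo $L$, and relabel their $c$'s and $\xi$'s to match.

Exactly $L$ terms have this source map. In the $k$th, the path follows the chain, enters the cycle at $b_k$, visits the other cycle variables in order, and uses $b_k$ as the threshold. Let $M_k$ be the value of $\kappa\,m_j$ on that path. It suffices to show that $M_1=0$.

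Let $\Lambda_l=\Lambda(c_l-\rho(b_l)b_{l-1})$. In the $k$th term, cycle interval $l$ contributes

$$\big(\xi_l'-\xi_l\,\rho'(b_l)\,x_{lk}\,\partial_{c_l}\big)W_{lk},$$

where $(x_{kk},W_{kk})=(x,\Lambda_k)$ and $(x_{lk},W_{lk})=(b_{l-1},\partial_{c_l}\Lambda_l)$ for $l\ne k$. Integrating by parts in $b$ produces, up to sign,

$$
R=\sum_{k=1}^L\ \sum_{S\subset\{1,\dots,L\}}\Big(\prod_{l\in S}\frac{\partial}{\partial b_l}\Big)\Big[M_k\Big(\prod_{l\notin S}\rho'(b_l)\,x_{lk}\,\partial_{c_l}\Big)\prod_lW_{lk}\Big].
$$

If $j=1$, Lemma B.1 gives $R=0$. If $j\ge2$, we also apply (B.2) and (B.3) to the chain, and obtain $\partial_xR=0$.

We extract two sets of coefficients from $R$. Represent $\prod_l\partial_{c_l}^{\nu_l}\Lambda_l$ by the monomial $\prod_lz_l^{\nu_l}$, and let $\mathbf z=z_1\cdots z_L$. Then $\prod_lW_{lk}$ is $\mathbf z/z_k$, and $\partial_{c_l}$ is multiplication by $z_l$. The operator $\partial/\partial b_l$ is the sum of differentiation of the coefficient and multiplication by $-\rho'(b_l)b_{l-1}z_l-\rho(b_{l+1})z_{l+1}$. The part of $R$ of highest degree is therefore

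$$
\mathbf z^2\prod_l(-\rho(b_l))\sum_kM_k\Big(\frac1{z_k}-\frac{\gamma_k}{z_{k+1}}\Big),\qquad\gamma_k=\frac{\rho'(b_k)}{\rho(b_{k+1})}(x-b_{k-1}).
$$

Its coefficients are nonzero multiples, free of $x$, of

$$
H_k=M_{k+1}-\gamma_kM_k. \tag{B.6}
$$

Next, monomials that do not contain $z_k$ come only from the $k$th term. They are found by replacing $\Lambda_k$ with $1$, which cuts the cycle into a chain from $b_k$ to $b_{k-1}$. Apply (B.2) and (B.3) to this chain, with the first $\lambda$ replaced by $1$. The coefficient of $\mathbf z^2/z_k^2$ is

$$\frac{\partial M_k}{\partial b_{k-1}}\prod_{l\ne k}(-\rho(b_l)).$$

Lemma B.1 now gives $H_k=0$ for all $k$ if $j=1$. If $j\ge2$, it gives

$$
\partial_xH_k=0,\qquad\frac{\partial^2M_k}{\partial x\,\partial b_{k-1}}=0\qquad\text{for all }k. \tag{B.7}
$$

**Step 3. Solving the equations.** Let $\theta=\rho'/\rho$ and

$$
Q(x,b)=1-\prod_k\gamma_k=1-\prod_k\theta(b_k)(x-b_k).
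$$

Iterating (B.6) around the cycle expresses $QM_k$ as a combination of $H_1,\dots,H_L$. The coefficients are polynomials in $x$ of degree less than $L$.

*Claim.* Suppose that, for some $x^*\in\mathbb C$, $Q(x^*,b)=0$ on a set of $b$ of positive measure. Then $x^*\notin(0,1)$. Moreover, either $1/\rho$ is affine, or $\rho$ is affine and $L$ is even.

To see this, note that analyticity extends the identity to all of $(0,1)^L$. Hence $\theta(y)(x^*-y)$ equals a constant $\zeta$ with $\zeta^L=1$. In particular $x^*\notin(0,1)$. Since $1/\theta(y)=(x^*-y)/\zeta$ is real, $x^*$ is real and $\zeta=\pm1$. So $\rho$ is proportional to $(x^*-y)^{-\zeta}$, which proves the claim.

If $j=1$, then $x=y_0$ and $QM_1=0$. The claim gives $Q\ne0$ almost everywhere, so $m_1=0$ for every slope allowed by Assumption 4.3.

Now let $j\ge2$. Suppose that $1/\rho$ is not affine, and that either $L=1$ or $\rho$ is not affine. Then $\theta\not\equiv0$. At $b_1=\dots=b_L$ with $\theta(b_1)\ne0$, the polynomial $Q(\cdot,b)$ has $L$ simple roots. Its leading coefficient and discriminant are analytic in $b$. So, outside a closed null set, it has $L$ simple roots $x_h(b)$, which are locally analytic.

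Work on a smaller box where these roots are analytic and $Q\ne0$. Such boxes cover the original one up to a null set. By the first part of (B.7), each $M_k$ is a proper rational function of $x$:

$$
M_k=\sum_{h=1}^L\frac{C_{kh}}{x-x_h(b)},
$$

where the $C_{kh}$ are locally integrable and do not depend on $x$.

Insert this into the second part of (B.7) and apply Lemma B.1 with $x$ in the role of $c$. The coefficient of $(x-x_h)^{-3}$ gives

$$
C_{kh}\,\frac{\partial x_h}{\partial b_{k-1}}=0\quad\text{almost everywhere}.
$$

Taking residues in (B.6) gives $C_{k+1,h}=\gamma_k(x_h)C_{kh}$. None of the factors $\gamma_k(x_h)$ is zero, since their product is one.

If $C_{1h}\ne0$ on a set of positive measure, then all $C_{kh}$ are nonzero there. The whole gradient of $x_h$ then vanishes on a set of positive measure, so $x_h$ is constant. This contradicts the claim. Hence $M_1=0$ and $m_j=0$.

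For $T=2$ only $j=1$ occurs. For $T=3$ we have $j=1$, or $j=2$ with $L=1$. So $m_1=\dots=m_n=0$ in every case where the theorem asserts nonexistence.

**Step 4. Induction.** We are left with

$$E_\alpha m=\int\big[m_*+m_0\,\Lambda(c_0-\rho(y_0)y_n)\big]\prod_{t\le n}f(y_t\mid y_{t-1}).$$

The argument of Step 1, with $n$ intervals and $c_0$ fixed, shows that the bracket has zero derivative in $y_n$ on every box. This holds for every $c_0$. The functions $1$, $\Lambda$ and $\lambda$ are linearly independent, and the coefficient of $\lambda$ in that derivative is $-\rho(y_0)m_0$. By Lemma B.1, $m_0=0$.

Thus $m=m_*$ is a moment function for $T-1$ transitions, and induction gives $m=0$. ∎

### B.3 Proof of Theorem 4.4

Work in $L^2$ of the law of $y_0$ times Lebesgue measure on $(0,1)^T$. Let $p^k$ be the path density given $y_0$ and $\alpha^k$, and let $\pi_k=\Pr(\alpha_i=\alpha^k\mid y_0)$. Let $p_\epsilon$ be the path density given $y_0$ when the slope is $\rho+\epsilon h$ and $(y_{i0},\alpha_i)$ is distributed as under $P_0$.

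For small $\epsilon$, all path densities are uniformly bounded above and away from zero, with bounded first and second derivatives in $\epsilon$. The derivative $\dot p$ of $p_\epsilon$ at zero integrates to zero for each $y_0$.

Let $V$ be the linear span of the functions $a(y_0)(p^k-p^1)$ with $|a|\le\min(\pi_k,\pi_1)$. Suppose $m\perp V$. Then, for almost every $y_0$, $E_{\alpha^k}m$ does not depend on $k$. By continuity, $E_\alpha m$ is constant on $\mathcal A$. Subtracting this constant and applying Theorem 4.3 shows that $m$ is a function of $y_0$ alone. Hence $m\perp\dot p$, and $\dot p$ lies in the closure of $V$.

Given $\delta>0$, choose a finite sum $v=\sum_ka_k(y_0)(p^k-p^1)\in V$ with $\|\dot p-v\|\le\delta$. Set the slope to $\rho+\epsilon h$, and move conditional mass $\epsilon a_k(y_0)$ from $\alpha^k$ to $\alpha^1$. For small $\epsilon$ this is a valid data generating process. Its density is $p_0+\epsilon(\dot p-v)+O(\epsilon^2)$ uniformly.

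The squared Hellinger distance from $P_0$ is therefore at most $C\epsilon^2\delta^2+C_\delta\epsilon^4$, where $C$ does not depend on $\delta$. For $N$ units it is at most $N$ times as large.

Take $\epsilon_N=(N\delta_N)^{-1/2}$ with $\delta_N\to0$ sufficiently slowly. Then $\epsilon_N$, the mass moved and the $N$-unit Hellinger distance all tend to zero, while $\sqrt N\epsilon_N\to\infty$. ∎

## Appendix C. Proof of Theorem 4.5

Drop $i$ and let $\pi(x)=F(0\mid x)\in(0,1)$. Direct substitution gives

$$
\pi(x)\big[e^{r_0x}+(1-e^{r_0x})\pi(0)\big]=\pi(0)+\pi(x)[1-\pi(0)]\big(e^{r_0x}-e^{\rho(0)x}\big). \tag{C.1}
$$

**First stage.** On the event $Z_1=1$, the conditional mean of $Z_2$ is $\pi(0)$. Applying (C.1) at $x=y_2$,

$$
\mathbb Eg^0(r_0)=\mathbb E\big[Z_1\,\pi(y_2)\{1-\pi(0)\}\big(e^{r_0y_2}-e^{\rho(0)y_2}\big)\big].
$$

This vanishes at $\rho(0)$. Its derivative is strictly positive because $\Pr(y_1=0,\,y_2>0)>0$.

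**Second stage.** In both terms of $g(y,r_0,r)$, the last transition starts from zero. Its conditional mean given $\mathcal F_2$ is therefore the left side of (C.1) at $x=y_1$, multiplied by

$$
e^{ry_0}1\{y_1\le y\}[1-F(y\mid0)]-1\{y_1>y\}F(y\mid0).
$$

At $r_0=\rho(0)$ the first factor equals $\pi(0)$, whatever the value of $y_1$. Model (2.1) also gives

$$[1-F(y\mid y_0)]F(y\mid0)=e^{\rho(y)y_0}F(y\mid y_0)[1-F(y\mid0)].$$

Averaging over $y_1$, we obtain

$$
\mathbb Eg(y,\rho(0),r)=\mathbb E\big[\pi(0)\,F(y\mid y_0)\{1-F(y\mid0)\}\big(e^{ry_0}-e^{\rho(y)y_0}\big)\big]. \tag{C.2}
$$

This is strictly increasing in $r$ and vanishes at $\rho(y)$, which proves identification.

**Limit distribution.** For $y\le y^*$, we have $F(y\mid y_0)\ge\pi(y_0)>0$ and $1-F(y\mid0)\ge1-F(y^*\mid0)>0$. So the derivative of (C.2) is bounded away from zero on $[0,y^*]\times[-\bar r,\bar r]$.

The functions $g^0$, $g$ and their derivatives in $(r_0,r)$ are finite sums of products of half-line indicators and bounded Lipschitz parametric functions. They form uniformly bounded Donsker classes, because both building blocks are Donsker and bounded sums and products preserve this property (van der Vaart, 1998, Examples 19.6, 19.7 and 19.20).

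The uniform law of large numbers gives $\widehat r_0\to^p\rho(0)$. It also shows that, with probability approaching one, the first-stage sample moment and all second-stage sample moments are strictly increasing and change sign. Their roots are therefore unique, and $\sup_{y\le y^*}|\widehat\rho(y)-\rho(y)|\to^p0$.

Evaluate all functions at the true values, and let $\Gamma^0=\mathbb E\,\partial_{r_0}g^0$, $\Gamma(y)=\mathbb E\,\partial_rg$ and $B(y)=\mathbb E\,\partial_{r_0}g$. Mean value expansions give, uniformly in $y\le y^*$,

$$\sqrt N(\widehat\rho(y)-\rho(y))=N^{-1/2}\sum_i\varphi_i(y)+o_P(1),$$

where

$$
\varphi_i(y)=-\frac1{\Gamma(y)}\Big[g_i\big(y,\rho(0),\rho(y)\big)-\frac{B(y)}{\Gamma^0}\,g_i^0\big(\rho(0)\big)\Big]. \tag{C.3}
$$

These functions have mean zero. They are combinations, with bounded coefficients, of members of the Donsker classes above, so they also form a Donsker class. Weak convergence follows. ∎
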